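# A Short Proof of the Quadratic Bound for Deterministic and Nondeterministic Decision Trees Recognizing Properties of Decision Rule Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Durdymyradov and Moshkov studied DDTs (Deterministic Decision Trees) and NDTs (Nondeterministic Decision Trees) that recognize properties of DRSs (Decision Rule Systems). For any solution map defined on all tuples of $k$-valued features, they proved that the minimum depth of a DDT is at most the square of the minimum depth of an NDT. We give a short proof of this theorem in full generality. In an NDT of depth $h$, two realizable paths with different solutions contain at most $2h-1$ features in total. Querying these features shortens every realizable path, and the bound follows by induction from $(2h-1)+(h-1)^2=h^2$.

## Keywords

Deterministic Decision Tree, Nondeterministic Decision Tree, Decision Rule System, Certificate

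## 1. Introduction

DRSs (Decision Rule Systems) [1] and DTs (Decision Trees) [2] are two standard ways to write down a classifier, and it is natural to ask what it costs to pass from one to the other. Durdymyradov and Moshkov [3] pose this question for the following tasks. A DRS $S$ with $n$ features is known, and a tuple $\bar b\in E_k^n$ of feature values is hidden, where $E_k=\{0,\dots,k-1\}$. By querying features, one must find $\varphi(\bar b)$. Here $\varphi$ is an arbitrary map defined on all of $E_k^n$. For example, $\varphi(\bar b)$ may be the set of rules of $S$ that apply to $\bar b$.

Let $h^d(\varphi,S,k)$ and $h^a(\varphi,S,k)$ be the minimum depths of a DDT (Deterministic Decision Tree) and an NDT (Nondeterministic Decision Tree) for this task. The main theorem of [3] (Theorem 1 there, first published in [4]) states that

$$h^a(\varphi,S,k)\le h^d(\varphi,S,k)\le h^a(\varphi,S,k)^2. \tag{1}$$

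For Boolean functions, the upper bound is due to Blum and Impagliazzo [5], Hartmanis and Hemachandra [6], and Tardos [7]; see also [8] [9]. A version for functions of $k$-valued logic is given in [10], and query and certificate complexity of functions with many outputs are studied in [11].

The classical proof works with certificates, that is, sets of features whose values force the solution. It repeatedly queries a certificate for the solution 1, and each such round shortens the certificates for the solution 0. When there are many solutions, the chosen one may be ruled out while several others remain, so the algorithm has to switch between them. The proof in [3] handles this by ordering the solutions and maintaining a list of surviving paths with their unread equations. It then verifies two stopping rules and separately bounds the number of rounds.

We query **two certificates with different solutions at once**. Every solution differs from at least one of these two, so all certificates become shorter, and what remains is the same problem with $h-1$ in place of $h$. The two certificates overlap, and the one query saved makes the total exactly $1+3+\dots+(2h-1)=h^2$. The proof is an induction on one integer. It needs no order on the solutions, no list of paths and no count of rounds. For Boolean functions it is about as short as the classical proof, and the general case requires nothing more.

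Two ingredients are standard. The fact that certificates with different solutions intersect (Lemma 1) underlies [5]-[7]. Querying a set that meets all objects of some family, so that they shrink, is also the method of Nisan and Smolensky presented in [8]. The closest arguments we know are those of Blanc, Koch, Lange and Tan [12, Appendix A] and of Kothari, Kovacs-Deak, Wang and Yang [13, Section 4]. They concern Boolean functions, fix one certificate at a time, and decrease a sum of two parameters, one for each output. The contribution here is the step with two certificates and the resulting induction (Lemma 2). We know of no earlier source for it, although an argument this elementary may have been noticed before.

Section 2 fixes the notation. Section 3 discusses an example that shows where the proof comes from. Section 4 proves (1), and Section 5 concludes.

## 2. Definitions

We use the model of [3]. Throughout, $k\ge2$. For a finite set $X$ of features, $E_k^X$ is the set of *tuples* that assign a value from $E_k$ to each feature of $X$. If $X$ is empty, there is exactly one tuple.

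### 2.1. DRSs—Decision Rule Systems

**Definition 1** *A DRS $S$ is a finite nonempty set of rules*

$$(f_{i_1}=b_1)\wedge\dots\wedge(f_{i_m}=b_m)\to d,$$

*each with $m\ge 1$ distinct features and nonnegative integers $b_1,\dots,b_m,d$. A rule is applicable for a tuple that satisfies its left-hand side.*

We write $F(S)$ for the set of features in $S$, and $V(S)$ for the least $k\ge2$ such that $E_k$ contains all feature values in $S$.

**Definition 2** *Let $k\ge V(S)$. A solution map for $(S,k)$ is any map $\varphi$ with domain $E_k^{F(S)}$. Its values are called solutions. The task $T(\varphi,S,k)$ is to find $\varphi(\bar b)$ by querying features of $\bar b$.*

### 2.2. DTs—Decision Trees

The next definitions apply to any map $\varphi$ with domain $E_k^X$. The task $T(\varphi,S,k)$ is the case $X=F(S)$.

**Definition 3** *A DT is a finite rooted directed tree with at least two nodes. The root and its outgoing edges have no labels, and the leaves are labeled with values of $\varphi$. Every other node is called internal. It is labeled with a feature from $X$, and its outgoing edges are labeled with elements of $E_k$. The depth is the largest number of internal nodes on a full (root-to-leaf) path.*

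A full path *accepts* $\bar b$ if, at each of its internal nodes, it follows an edge labeled with the value of that node's feature in $\bar b$. A path that accepts some tuple is *realizable*.

**Definition 4** *A DT is an NDT for $\varphi$ if every tuple $\bar b$ is accepted by some full path, and every full path accepting $\bar b$ ends with the label $\varphi(\bar b)$. It is a DDT for $\varphi$ if, in addition, the root has one outgoing edge and no internal node has two outgoing edges with the same label.*

For the task $T(\varphi,S,k)$, the minimum depths of such trees are $h^a(\varphi,S,k)$ and $h^d(\varphi,S,k)$, respectively.

**Definition 5** *A set $A\subseteq X$ is a certificate for $\varphi$ at $\bar a$ if $\varphi(\bar x)=\varphi(\bar a)$ for every tuple $\bar x$ that agrees with $\bar a$ on $A$. The map $\varphi$ is $h$-certified if every tuple has a certificate with at most $h$ features.*

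## 3. Preliminary Discussion

The following classical example (see [8] [9]) motivates the proof but is not used in it. Arrange $m^2$ binary features in an $m\times m$ array, where $m\ge1$. Let $R_m$ have one rule per row, whose left-hand side says that all features in that row equal 1. Let $\psi_m(\bar b)$ be 1 if some rule is applicable for $\bar b$, and 0 otherwise.

A row of ones forces the solution 1, and a zero in each row forces the solution 0. One path for each such choice gives an NDT of depth $m$. If the ones of a tuple form exactly one row, every certificate at that tuple contains this row. Hence $h^a(\psi_m,R_m,2)=m$.

Against a DDT, answer each new query with 1, unless the feature is the last unread one in its row, in which case answer 0. While some feature is unread, setting all unread features to 1 gives the solution 1, and setting them to 0 gives the solution 0. Hence $h^d(\psi_m,R_m,2)=m^2$, and the upper bound in (1) is attained.

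Now query the first row and the first column. They are certificates for different solutions, and together they contain $2m-1$ features. Only an $(m-1)\times(m-1)$ array remains, and whatever the answers were, the remaining map is $(m-1)$-certified. The next section shows that this step is available for every nonconstant map.

## 4. Comparison of the Minimum Depths of DDTs and NDTs

In both lemmas, $X$ is any finite set of features and $\varphi$ is any map with domain $E_k^X$.

**Lemma 1** *If $A$ and $B$ are certificates at $\bar a$ and $\bar b$, and $\varphi(\bar a)\ne\varphi(\bar b)$, then $A\cap B\neq\varnothing$.*

*Proof.* Otherwise some tuple $\bar x$ agrees with $\bar a$ on $A$ and with $\bar b$ on $B$. Then $\varphi(\bar a)=\varphi(\bar x)=\varphi(\bar b)$, a contradiction. □

**Lemma 2** *If $\varphi$ is $h$-certified, where $h\ge 0$ is an integer, then $\varphi$ has a DDT of depth at most $h^2$.*

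*Proof.* We use induction on $h$. A constant map has a DDT of depth 0, and this covers $h=0$.

If $\varphi$ is not constant, choose $\bar a,\bar b$ with $\varphi(\bar a)\ne\varphi(\bar b)$, and certificates $A,B$ at them with at most $h$ features each. Put $U=A\cup B$. By Lemma 1, $|U|\le2h-1$. Every solution differs from $\varphi(\bar a)$ or from $\varphi(\bar b)$, so, again by Lemma 1, *every certificate at every tuple meets $U$*.

Query all features of $U$. For each outcome $\bar u\in E_k^U$, it remains to compute the map $\varphi_{\bar u}(\bar y)=\varphi(\bar u,\bar y)$ on $E_k^{X\setminus U}$. If $C$ is a certificate for $\varphi$ at $(\bar u,\bar y)$, then $C\setminus U$ is a certificate for $\varphi_{\bar u}$ at $\bar y$, and it is strictly smaller than $C$. Thus $\varphi_{\bar u}$ is $(h-1)$-certified, and by induction it has a DDT of depth at most $(h-1)^2$. Continuing with this tree after each outcome $\bar u$ gives a DDT for $\varphi$ of depth at most

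$$(2h-1)+(h-1)^2=h^2. \qquad\square$$

**Theorem 3** *For every DRS $S$, every $k\ge V(S)$ and every solution map $\varphi$ for $(S,k)$,*

$$h^a(\varphi,S,k)\le h^d(\varphi,S,k)\le h^a(\varphi,S,k)^2.$$

*Proof.* Every DDT is an NDT, which gives the first inequality. Take an NDT of depth $h=h^a(\varphi,S,k)$. Each tuple $\bar b$ is accepted by some full path. The features on this path form a certificate at $\bar b$, since any tuple that agrees with $\bar b$ on them is accepted by the same path. Thus $\varphi$ is $h$-certified, and Lemma 2 gives the second inequality. □

This completes the proof of (1). We add two remarks.

**Remark 1** The same induction gives the classical product form of the bound. Let $p\ge q\ge0$ be integers. Suppose that $\varphi$ is $p$-certified and that, for some fixed $s$, every tuple with a solution other than $s$ has a certificate with at most $q$ features. If $q=0$, then $\varphi$ is constant. If $\varphi$ is not constant, one of $\varphi(\bar a),\varphi(\bar b)$ differs from $s$, so we can take $|U|\le p+q-1$. Each $\varphi_{\bar u}$ satisfies the same assumptions with $p-1$ and $q-1$. The depth is therefore at most $(p+q-1)+(p-1)(q-1)=pq$. For Boolean functions, this is the familiar bound by the product of the 0-certificate and 1-certificate complexities.

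**Remark 2** The paper [3] also gives a separate bound, $h^a\ln\gamma(\varnothing)+1$, on the depth of a greedy DDT guided by an uncertainty measure $\gamma$ (Theorem 5 and Corollary 1 there). We do not reprove it, and we note that its hypothesis must be strengthened. Take $\varphi=\psi_2$ and put $\gamma(\varnothing)=2$. For a nonempty consistent equation system $\alpha$, put $\gamma(\alpha)=0$ if $\alpha$ determines the solution and $\gamma(\alpha)=1$ otherwise. Adding an equation lowers $\gamma$ by at least 1 at $\varnothing$ and by at most 1 elsewhere, so $\gamma$ satisfies Definition 13 of [3]. However, $h^d=4>2\ln2+1$. The proof of Lemma 4 in [3] compares the decrease of $\gamma$ at a system with its decrease at an arbitrary subsystem, whereas the definition compares it only with the decrease at $\varnothing$. This has no effect on (1).

## 5. Conclusion

For a solution map defined on all tuples, the quadratic bound on the depth of DDTs follows from one observation: the union of two certificates with different solutions meets every certificate. Querying this union reduces $h$ by one at a cost of at most $2h-1$ queries. The argument does not depend on the number of feature values or solutions, and the systems $R_m$ show that the resulting bound cannot be lowered for any $h\ge1$.
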